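# A Trade-off between Costs and Size for Decompositions of the Minimum Weight All Different Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost scaling solves an assignment problem with integer costs up to $C$ in a number of phases that is logarithmic in $C$. We show that constraint propagation cannot imitate this. We consider decompositions of the minimum weight all different constraint into tables, sum inequalities with arbitrary coefficients, and minimum weight all different constraints with integer costs up to $K$. All domains are listed explicitly, and constraints may be guarded by Boolean variables. For a constant $\delta>0$, all large $n$ and all $C\le 2^{n^\delta}$, we construct an instance with $n$ variables for which every such decomposition that detects inconsistency by arc-consistency has size at least $(C/K)^\delta$. The bound is unconditional. It is tight up to a polynomial, because size $O(\lceil C/K\rceil d^2)$ always suffices for full arc-consistency, where $d$ is the total domain size.

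**Keywords:** optimization constraint, cost based filtering, minimum weight all different constraint, cost scaling, decomposition, monotone circuits

## 1 Introduction

Optimization constraints combine the objective with a combinatorial structure, because filtering the two separately loses information [7]. A basic example is the minimum weight all different constraint of Caseau and Laburthe [3]. In [20], M. Sellmann showed that one matching computation and $n$ shortest path computations make it arc-consistent, whatever the size of the costs. J.-C. Régin obtained a corresponding result for cardinality constraints with costs [18].

Sellmann asks whether filtering can instead be built on cost scaling [8], which reduces an assignment problem to a short sequence of problems with small numbers. For a constraint solver, the natural form of such a reduction is a *decomposition*: a network of constraints with small costs that communicate through variable domains. A small decomposition would make a filtering algorithm for large costs dispensable. In the extreme case, plain all different constraints and isolated bounding constraints would do.

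In [2], C. Bessiere et al. showed that the all different constraint has no polynomial decomposition into clauses that achieves arc-consistency. They used Razborov's monotone circuit bound for perfect matching [17], which Cavalar et al. have since made exponential [4]. These results do not apply to our question, because our networks may contain the very constraint that they prove to be hard. We have to separate weighted bipartite matching from the same problem with smaller weights. Circuits with linear programming gates were introduced in [16], and a gap between small and large coefficients is known for Sherali–Adams proofs [10]. Neither work provides such a separation for matchings.

In this paper, we determine the price of smaller costs up to a polynomial. For costs up to $2^{n^\delta}$, dividing them by $k$ requires decompositions of size $k^{\Omega(1)}$ in the worst case, and size $O(kd^2)$ suffices. In particular, a network of plain all different constraints, tables and bounding constraints may need size $2^{n^{\Omega(1)}}$ just to notice that no improving solution exists. The result concerns propagation over explicit finite domains. It does not bound the running time of a dedicated algorithm that passes dual solutions from one scaling phase to the next.

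In Section 2, we define decompositions, prove the upper bound, and translate propagation into circuits. Section 3 describes the hard instances, and Section 4 proves the lower bound. We conclude in Section 5.

## 2 Decompositions of the Minimum Weight All Different Constraint

Let $X_1,\dots,X_n$ be variables with domains $D_i\subseteq\{\alpha_1,\dots,\alpha_m\}$, and set $d:=\sum_i|D_i|$. The assignment $X_i=\alpha_j$ has cost $c_{ij}\in\{0,\dots,C\}$, where $C\ge1$. The constraint $\mathrm{MinWeightAllDiff}(X_1,\dots,X_n,c,\beta)$ demands pairwise different values of total cost less than $\beta$.

**Definition 1.** A *decomposition with cost bound* $K\ge 1$ is a constraint network on $X_1,\dots,X_n$ and further finite domain variables whose solutions, projected to the $X_i$, are exactly the solutions of the constraint. Each constraint of the network is posted on distinct variables and is one of the following:

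- a table of allowed tuples;
- an inequality $\sum_i a_i(Y_i)<b$ with arbitrary integer valued functions $a_i$;
- a minimum weight all different constraint with costs in $\{0,\dots,K\}$, which includes the plain all different constraint.

A constraint may be *guarded* by a further Boolean variable, in which case it is required only if that variable is 1. The *size* of the network is its total domain size, plus the total domain size of the scope of each constraint, plus the number of table entries.

The decomposition *detects inconsistency* if, for all subdomains $D_i'\subseteq D_i$ that contain no solution, establishing arc-consistency on the network empties a domain.

Note that the coefficients of the inequalities do not count towards the size. The original bound on the objective is therefore always available.

We begin with the upper bound, which is a variant of the graph unfolding of Kao et al. [13].

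**Theorem 1.** *For every integer $k\ge1$, the constraint has a decomposition with guards, cost bound $\lceil C/k\rceil$ and size $O(kd^2)$ on which propagation achieves arc-consistency of the original constraint.*

*Proof.* The *lift* of an instance has variables $Y_{i,r}$ and values $(\alpha_j,r')$ for $0\le r,r'<k$. For $\alpha_j\in D_i$, write $c_{ij}+r=hk+r'$, and allow $Y_{i,r}=(\alpha_j,r')$ at cost $h\le\lceil C/k\rceil$.

The lift has the same optimum as the instance. Since $\sum_{r}\lfloor (a+r)/k\rfloor=a$ for every integer $a$, an all different assignment lifts to one of equal cost. A set that violates Hall's condition lifts to such a set. If there is no such set, take an integer optimal dual solution, with $u_i+v_j\le c_{ij}$ and $v_j\le0$. Then
$$\Big\lfloor \frac{u_i+r}{k}\Big\rfloor+\Big\lfloor \frac{v_j+k-1-r'}{k}\Big\rfloor\le\Big\lfloor \frac{hk+k-1}{k}\Big\rfloor=h,$$
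and the second summand is non-positive. So the summands form a dual solution of the lift, and it has the same value.

Now tie each $Y_{i,r}$ to $X_i$ by a binary table. For every $\alpha_j\in D_i$, introduce a Boolean variable that a table makes equivalent to $X_i=\alpha_j$. Let it guard a copy of the lifted constraint, with bound $\beta$, in which $Y_{i,0},\dots,Y_{i,k-1}$ are replaced by variables fixed to the lift of $X_i=\alpha_j$. This is a decomposition of size $O(kd^2)$. At a fixpoint, $\alpha_j$ remains in the domain of $X_i$ only if the guarded copy is satisfiable. By the previous paragraph, $\alpha_j$ then has a support. □

For the lower bound, we use only one property of constraints with small costs.

**Definition 2.** A Boolean function $g$ has *weight at most* $W$ if there is a list of at most $W$ rectangles $A\times B\subseteq g^{-1}(1)\times g^{-1}(0)$, each called positive or negative, such that:

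- every pair in $g^{-1}(1)\times g^{-1}(0)$ lies in exactly one more positive than negative rectangle, and
- for every positive rectangle $A\times B$, some input of $g$ is 1 throughout $A$ and 0 throughout $B$.

**Lemma 1.** *Assume that a decomposition of size $s$ with cost bound $K$ detects inconsistency. Then a circuit with $s^{O(1)}$ gates, each of weight at most $s^{O(1)}K$, decides from the bits $[\alpha_j\in D_i']$ whether the constraint has a solution.*

*Proof.* An AND of $t$ inputs has weight at most $t$: classify the rejected inputs by their first zero. The case of an OR is symmetric, and constants have weight 0.

An *assignment gate* tests whether a subgraph of $K_{t,t}$ with costs in $\{0,\dots,K\}$ has a perfect matching of cost less than $b$. Each edge is controlled by an input, always present, or always absent. We may assume $1\le b\le tK+1$. For each accepted input, fix such a matching $P$. For each rejected input, give the absent edges cost $b$ and fix an integer optimal dual solution $(u,v)$. Its value is at least $b$. After normalizing to $\max_jv_j=0$, its entries have absolute value at most $tK+1$. With the original costs, we have
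$$1=\sum_{ij\in P}(u_i+v_j-c_{ij})-\Big(\sum_i u_i+\sum_j v_j-b\Big)-\big(b-1-\mathrm{cost}(P)\big).$$
For all edges $ij$ and integers $h\ge1$, take the positive rectangle $\{ij\in P\}\times\{u_i+v_j-c_{ij}\ge h\}$. The edge $ij$ is present on its first side and absent on its second. As negative rectangles, take $\{ij\in P\}\times\{u_i+v_j-c_{ij}\le -h\}$ and, for each of the last two brackets, the set on which it is at least $h$. Only $O(t^3K)$ of these rectangles are non-empty, which bounds the weight.

We now express that a value has a support in a constraint of the network.

- For a minimum weight all different constraint, this is an assignment gate, after padding the graph to equal sides.
- For a table, it is an OR of ANDs.
- For an inequality over non-empty domains, it is a monotone weighted threshold function of the disjunctions "$Y_i$ still has a value with $a_i(Y_i)\le h$". By [1], every such function has an AND/OR circuit of polynomial size, regardless of the weights.

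A guard adds one disjunction. As in [2], we unroll $s$ rounds of propagation and test whether all domains are non-empty. □

## 3 A Family of Hard Instances

Let $\xi\le 1/100$ be a positive absolute constant that we fix in Section 4. Throughout, $M$ is sufficiently large, $2\le L\le M^{\xi/4}$, and
$$\kappa:=\lfloor M^\xi\rfloor,\qquad p:=\kappa^2,\qquad \eta:=M^{-1/10},\qquad \varepsilon:=M^{-4L}.$$

**Definition 3.** A *chain* consists of *sites* $0,\dots,L$ and of *slots*.

The slots form classes $(\ell,\sigma)$ with $0\le\ell<L$ and $\sigma\in\{0,1\}$. A slot of class $(\ell,\sigma)$ has one *port* at site $\ell$ and one at site $\ell+1$. In *state* $ij\in\{00,01,10,11\}$, it gives these ports the colors $2i$ and $\sigma+j$, respectively. The states $00$ and $11$ are *tight*. The sizes of the classes are given by *base counts*: each class has between $4\kappa$ and $5\kappa$ slots for each tight state, and class $(0,0)$ has one further slot for state $10$.

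Each site has *inner nodes*, with a prescribed number in $[M/2,M]$ for each color $0,1,2$. Its inner nodes and ports are its *positions*. It also has as many *outer nodes* as positions. In the *full chain*, all prescribed numbers take their largest values.

Only the numbers are prescribed; no particular node has a fixed color, and no slot has a fixed state. A site has at most $41\kappa$ ports and at most $4M$ positions.

A chain defines a multigraph with two kinds of edges.

- Every inner node is joined at cost 0 to every outer node of its site.
- Every slot of class $(\ell,\sigma)$ has its own edge of cost $\sigma(-2)^{\ell+1}$ between every outer node of site $\ell$ and every outer node of site $\ell+1$.

The graph is bipartite: one side consists of the outer nodes of the even sites and the inner nodes of the odd sites. It has at most $M^3/10$ edges.

Let $\mathcal X$ be the set of perfect matchings that use exactly one edge of each slot. Equivalently, $x\in\mathcal X$ is a tuple $(\pi_0,\dots,\pi_L)$ of bijections from the positions to the outer nodes of each site.

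Let $\mathcal Y$ be the set of node colorings in which, at each site, the inner nodes have the prescribed color counts and the outer nodes have the same color counts as the positions. Here the ports are counted according to the base counts. We write $\mu$ for the uniform measure on $\mathcal X$ and on $\mathcal Y$.

Under $y\in\mathcal Y$, an outer node of color $i$ at site $\ell$ gets potential $(-2)^\ell i$, and an inner node gets $-(-2)^\ell i$. An edge is *tight* if its cost is the sum of the potentials of its ends. Thus an edge within a site is tight iff its ends have equal colors. A slot edge is tight iff its ends are colored as in a tight state. We identify $y$ with its graph of tight edges.

Let $\beta$ be the sum of all potentials, which does not depend on $y$. *Every perfect matching in $y$ costs exactly $\beta$.* In this sum, the inner nodes cancel against outer nodes. What remains is $(-2)^{\ell+1}(\sigma+j-i)$ for each slot of class $(\ell,\sigma)$ and base state $ij$. Hence *every $x\in\mathcal X$ costs $\beta-2$*. The circuit of Lemma 1 will therefore have to accept $\mathcal X$ and reject $\mathcal Y$.

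Next, we vary the states of the slots by three kinds of *moves*, named after their multiplicities:

- $a_\ell$ for $0\le\ell<L$: in class $(\ell,0)$, change one slot $00\to10$ and another $11\to01$.
- $b_\ell$ for $0\le\ell<L$: change $00\to10$ in class $(\ell,0)$ and $11\to01$ in class $(\ell,1)$.
- $t_\ell$ for $1\le\ell<L$: change $00\to01$ in both classes $(\ell-1,0)$ and $(\ell-1,1)$, and $11\to01$ in class $(\ell,0)$.

Each move only permutes port colors at site $\ell$. The first two exchange 0 and 2, and the third rotates $0\to1\to2\to0$.

Let $\gamma$ be the vector of the $J\le3L$ multiplicities. Let $\mathcal Z$ be the set of assignments $z$ of states to slots whose counts arise from the base counts by some $\gamma\in\{0,\dots,\kappa\}^J$. A tight count decreases by at most $3\kappa$, so every such $\gamma$ occurs. With $t_0=t_L=0$, the counts of the other states are as follows.

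| class | state $10$ | state $01$ |
|---|---|---|
| $(\ell,0)$ | $[\ell=0]+a_\ell+b_\ell$ | $a_\ell+t_\ell+t_{\ell+1}$ |
| $(\ell,1)$ | $0$ | $b_\ell+t_{\ell+1}$ |

Now consider the fractional point $\gamma^*$ given by
$$t_\ell=-(-1/2)^\ell\quad(1\le \ell<L),\qquad b_\ell=-t_{\ell+1},\qquad a_\ell=-t_\ell-t_{\ell+1}.$$
At $\gamma^*$, all entries of the table vanish, except that state $10$ of class $(L-1,0)$ has count $\pm2^{1-L}$. This is the idea of the construction. Fractionally, the conflict between $\mathcal X$ and $\mathcal Y$ can be halved from site to site. We will show that gates of small weight cannot detect what is left of it.

A pair $(x,y)$ *agrees* with $z\in\mathcal Z$ if every $\pi_\ell$ preserves colors, where the ports are colored by $z$. In such a pair, the non-tight edges of $x$ are exactly those of the slots with non-tight states. For $A\subseteq\mathcal X$ and $B\subseteq\mathcal Y$, set
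$$F_{A,B}(z):=\Pr[(x,y)\in A\times B],$$
where $(x,y)$ is uniform among the pairs that agree with $z$. Both marginals are uniform, so $0\le F_{A,B}\le\mu(A)$.

A *term* $T$ is a subset of some $x\in\mathcal X$. There are at most $M^{3w}$ pairs $(T,\chi)$ of a term with at most $w$ edges and a coloring $\chi$ of its nodes.

If $\chi$ makes all edges of $T$ tight, we can *remove* $(T,\chi)$: we delete the nodes and slots of $T$ and lower the prescribed numbers accordingly. We will remove at most $2L$ edges from the full chain in total, so the result is always a chain. We mark its objects by primes. Sets $A\subseteq\{x\supseteq T\}$ and $B\subseteq\{y\text{ extends }\chi\}$ correspond to sets $A'\subseteq\mathcal X'$ and $B'\subseteq\mathcal Y'$. If $\rho$ denotes the tight states that $\chi$ gives to the slots of $T$, then
$$F_{A,B}(z)=\theta\cdot 1_\rho(z)\cdot F_{A',B'}(z').\tag{1}$$
Here $1_\rho$ indicates that $z$ extends $\rho$, and $z'$ is the rest of $z$. The factor $\theta\in[0,1]$ is independent of $z$, because the number of agreeing pairs in either chain is.

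## 4 A Lower Bound for Decompositions

We first turn the point $\gamma^*$ into a linear functional. Evaluating symmetrized polynomials at fractional counts follows Grigoriev [12], and the passage from a grid to a box follows Ehlich and Zeller [6].

A function on $\mathcal Z$ has *degree* at most $k$ if it is a linear combination of indicators $1_\rho$, where each $\rho$ prescribes the states of at most $k$ slots.

**Lemma 2.** *Every chain has a linear functional $\Lambda$ on the functions $\mathcal Z\to\mathbb R$ with the following properties.*

*a) $\Lambda(1)=1$ and $|\Lambda(F)|\le2\|F\|_\infty$.*

*b) Let $H$ be a function of degree less than $50L$, multiplied by the indicator that a given slot has a given non-tight state. Then $|\Lambda(H)|\le 2^{-L}\|H\|_\infty/(2L)$.*

*c) In the situation of (1), let $|T|\le L$, and let $G$ have degree at most $40L$ on $\mathcal Z'$. Then $\Lambda(1_\rho G)=\Lambda(1_\rho)\Lambda'(G)$ and $0\le\Lambda(1_\rho)\le2$.*

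*Proof.* a) For $H$ of degree at most $50L$, let $\bar H(\gamma)$ be its average over all $z$ with the counts given by $\gamma$. The average of $1_\rho$ is a positive constant times a product of falling factorials of these counts, of total degree $|\rho|$. So $\bar H$ is a polynomial of degree at most $50L$. It is unique, because $50L\le\kappa$. Set $\Lambda(H):=\bar H(\gamma^*)$.

Let $h$ be the maximum of $|\bar H|$ on the box $[-1,\kappa]^J$, which contains $\gamma^*$. By Markov's inequality for polynomials, every partial derivative on the box is bounded by $2(50L)^2h/\kappa\le h/(8L)$. Every point of the box is within 1 of a grid point in each coordinate. Thus $h\le\|H\|_\infty+3h/8$, and $h\le2\|H\|_\infty$. By the Hahn–Banach theorem, $\Lambda$ extends to all functions with norm at most 2.

b) The polynomial $\bar H$ is a multiple of the count of the given state in the given class. This count vanishes either at $\gamma^*$ or at the point obtained from $\gamma^*$ by setting $a_{L-1}=0$. That point is at distance $2^{1-L}$. The derivative bound gives $|\Lambda(H)|\le2^{1-L}\cdot2\|H\|_\infty/(8L)$.

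c) On the grid, $\overline{1_\rho G}=\overline{1_\rho}\cdot\bar G$, where $G$ is averaged in the smaller chain. Hence this is an identity of polynomials. All tight counts at $\gamma^*$ exceed $L$, so $\Lambda(1_\rho)\ge0$. The upper bound follows from (a). □

To apply $\Lambda$ to the functions $F_{A,B}$, we study a single site with $\nu$ positions. Let $\Omega$ be the set of colorings of $\{1,\dots,\nu\}$ with the color counts of that site. Each color occurs at least $\nu/8$ times. For $f:S_\nu\to\mathbb R$ and $u,v\in\Omega$, define
$$\Phi f(u,v):=\mathbb E[f(\pi)\mid v\circ\pi=u].$$
All norms refer to uniform probability measures.

A *pattern* $U$ is a satisfiable set of conditions $\pi(i)=j$. Let $V_k$ be the span of the indicators of patterns with at most $k$ conditions. The *level* $f^{=k}$ is the projection of $f$ to $V_k\cap V_{k-1}^\perp$. It consists of the isotypic components for the partitions $\lambda$ with $\lambda_1=\nu-k$ (see [14, Section 2]).

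We use two known results.

**Level inequality** (Keevash and Lifshitz [14, Theorem 4.1]). Let $r>1$ and $\gamma_2>\gamma_1>0$. Assume that the restriction of $f$ to each pattern $U$ has 1-norm at most $r^{|U|}\gamma_1$ and 2-norm at most $r^{|U|}\gamma_2$. Then, for $1\le k\le\min\{\frac14\log(\gamma_2/\gamma_1),10^{-5}\nu\}$,
$$\|f^{=k}\|_2^2\le\gamma_1^2\big(10^6r^2k^{-1}\log(\gamma_2/\gamma_1)\big)^k.\tag{2}$$

**Log-Sobolev inequality** (Salez [19, Theorem 5]). Consider the walk on $\Omega$ that applies each transposition at rate $1/\nu$. Its inverse log-Sobolev constant is at most $4\log_2(\nu/\nu_{\min})$, where $\nu_{\min}$ is the smallest color count.

In our case, this bound is an absolute constant. By tensorization and hypercontractivity [5], the generator $\mathcal L$ of two independent walks satisfies $\|e^{t\mathcal L}h\|_p\le\|h\|_2$ for some $t=O(\log p)$.

Consider the indicators that prescribe at most $k$ entries of $u$ and at most $k$ entries of $v$. The generator acts on them as a Markov chain with jump rate at most $2k$. So $-\mathcal L$ preserves their span and has eigenvalues at most $4k$ there. Every $H$ in the span therefore satisfies
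$$\|H\|_p\le\|e^{-t\mathcal L}H\|_2\le p^{C_0k}\|H\|_2\tag{3}$$
with an absolute constant $C_0$. We fix $\xi$ so small that $p^{C_0}\le M^{1/12}$.

**Lemma 3.** *Let $f:S_\nu\to\mathbb R$.*

*a) The functions $\Phi f^{=k}$ are pairwise orthogonal, and $\|\Phi f^{=k}\|_2\le M^{-\min\{k,p\}/4}\|f^{=k}\|_2$.*

*b) The function $\Phi f^{=k}$ is a linear combination of functions of $k$ entries of $u$ and $k$ entries of $v$. For $k\le p$, we have $\|\Phi f^{=k}\|_p\le M^{-k/6}\|f^{=k}\|_2$.*

*c) If $0\le f\le\kappa^L$ and $\mathbb E[f\mid U]\le\kappa^{|U|}$ for all patterns $U$, then $\Pr_{u,v}[\,|\Phi f-\mathbb Ef|>\eta\,]\le e^{-p}$.*

*Proof.* a) Let $R$ be the orthogonal irreducible representation for $\lambda$, of dimension $D_\lambda$. Let $f(\pi)=\operatorname{tr}(QR(\pi))$, so that $\|f\|_2^2=\|Q\|_F^2/D_\lambda$. Fix $u_0\in\Omega$, and let $P$ project onto the vectors fixed by the stabilizer of $u_0$. For $u=u_0\circ a^{-1}$ and $v=u_0\circ b^{-1}$ with $a,b\in S_\nu$, we have
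$$\Phi f(u,v)=\operatorname{tr}\big(PR(a^{-1})QR(b)\big).$$
Apply Schur orthogonality, first in $b$ and then in $a$. It shows that different $\lambda$ give orthogonal functions, and that
$$\|\Phi f\|_2^2=\frac{\operatorname{rank}P}{D_\lambda}\,\|f\|_2^2 .$$

By Young's rule, $\operatorname{rank}P$ counts the semistandard tableaux of shape $\lambda$ whose content is given by the three color counts. It is zero unless $\lambda$ has at most three rows, so we may assume $\lambda_1\ge\nu/3$. Such a tableau is determined by the number of middle symbols in its second row. Thus $\operatorname{rank}P\le k+1$, where $k=\nu-\lambda_1$. The case $k=0$ is trivial.

Let $j=\min\{k,p\}\ge1$. Take a subdiagram of $\lambda$ that consists of the first row and $j$ further cells. Put $1,\dots,j$ at the start of the first row. Any $j$ of the other $\lambda_1$ numbers can then fill the further cells of a standard tableau. Hence $D_\lambda\ge\binom{\lambda_1}{j}\ge(\nu/(3j))^j$, and
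$$\operatorname{rank}P/D_\lambda\le(k+1)(3p/\nu)^j\le M^{-j/2}.$$

b) The image under $\Phi$ of the indicator of a pattern depends only on the entries of $u$ and $v$ that the pattern mentions. The estimate follows from (a) and (3).

c) Apply (2) with $r=\kappa$, $\gamma_1=1$ and $\gamma_2=e^{4p}\ge\kappa^L$. For $1\le k\le p$, this gives $\|f^{=k}\|_2\le M^{k/24}$. By (b), the sum of the corresponding functions $\Phi f^{=k}$ has $p$-norm at most $2M^{-1/8}$. Its absolute value thus exceeds $\eta/2$ with probability at most $(4M^{-1/40})^p$.

By (a), the sum over $k>p$ has 2-norm at most $M^{-p/4}\kappa^L$. Its absolute value exceeds $\eta/2$ with probability at most $4\eta^{-2}M^{-p/2}\kappa^{2L}$. The two probabilities add up to less than $e^{-p}$. □

We return to the whole chain. Call $A\subseteq\mathcal X$ *dense* if $\mu(A)\ge\kappa^{-L}$ and $\mu(A\mid x\supseteq T)\le\kappa^{|T|}\mu(A)$ for every term $T$.

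If $\mu(A)\ge\kappa^{-w}$ with $w\le L$, a *core* of $A$ is a term $T$ that maximizes $\kappa^{-|T|}\mu(A\mid x\supseteq T)$. Comparison with the empty term shows that $|T|\le w$. By maximality, removing $T$ turns $\{x\in A:x\supseteq T\}$ into a dense set of measure at least $\mu(A)$.

**Lemma 4.** *Let $A\subseteq\mathcal X$ and $B\subseteq\mathcal Y$.*

*a) There is a function $G$ of degree at most $40L$ with $\|F_{A,B}-G\|_\infty\le\varepsilon$.*

*b) If $A$ is dense, then $\|F_{A,B}-\mu(A)\mu(B)\|_\infty\le\mu(A)\mu(B)/4+\varepsilon$.*

*Proof.* At a site, let $u$ color the positions and $v$ the outer nodes. The event that $u$ colors the ports according to $z$ has probability at least $9^{-41\kappa}$. Conditioned on it, $(u,v)$ is distributed as the part of a uniform $y$ at that site. Let $\Phi_{\ell,z}$ be the operator $\Phi$ of site $\ell$, followed by restriction to this event. Then
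$$F_{A,B}(z)=\big\langle 1_B,\ (\Phi_{0,z}\otimes\dots\otimes\Phi_{L,z})1_A\big\rangle .$$

a) Split $\Phi_{\ell,z}$ into parts $0,\dots,p$. Part $k<p$ acts on level $k$, and part $p$ acts on all remaining levels. We claim that part $k$ has 2-norm at most $M^{-k/8}$ as an operator. This is clear for $k=0$. For $0<k<p$, it follows from Lemma 3(b), because conditioning increases a $p$-norm by a factor of at most $9^{41\kappa/p}\le2$. For $k=p$, Lemma 3(a) gives the bound $3^{41\kappa}M^{-p/4}\le M^{-p/8}$.

Expand the tensor product, and let $G$ collect the summands whose indices add up to less than $40L$. Since $40L<p$, Lemma 3(b) shows that $G$ has degree at most $40L$. The other summands contribute at most $\sum_{k\ge40L}(L+1)^kM^{-k/8}\le\varepsilon$.

b) Fix $z$, and choose $y$ site by site. Let $f_0:=1_A/\mu(A)$. Let $f_{\ell+1}(\pi_{\ell+1},\dots,\pi_L)$ be the average of $f_\ell$ over the color preserving bijections $\pi_\ell$. All these functions take values in $[0,\kappa^L]$. We maintain the invariant
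$$\mathbb E[f_\ell\mid U]\le(1+\eta)^\ell\kappa^{|U|}\quad\text{for all patterns $U$ on the sites }\ell,\dots,L.$$
It holds for $\ell=0$, because $A$ is dense and the event $U$ is a disjoint union of events $x\supseteq T$ with $|T|\le|U|$. It always holds when $|U|\ge L$.

Assume the invariant for $\ell$. For each of the at most $M^{3L}$ patterns $U$ on the later sites with $|U|<L$, Lemma 3(c) applies to the function
$$\pi_\ell\mapsto(1+\eta)^{-\ell}\kappa^{-|U|}\,\mathbb E[f_\ell\mid\pi_\ell,U].$$
So, except with probability $M^{3L}9^{41\kappa}e^{-p}\le\varepsilon/(L+1)$, the invariant holds for $\ell+1$, and the empty pattern gives $|\mathbb Ef_{\ell+1}-\mathbb Ef_\ell|\le\eta(1+\eta)^\ell$.

Consequently, $|f_{L+1}-1|\le(1+\eta)^{L+1}-1\le1/4$ for all but an $\varepsilon$-fraction of the colorings $y$. The claim follows from $F_{A,B}(z)=\mathbb E_y[1_B\,\mu(A)f_{L+1}]$ and $0\le\mu(A)f_{L+1}\le1$. □

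The next lemma collects what we need about rectangles. The partition into dense pieces in part (c) is taken from the work on non-negative juntas [11, 15].

**Lemma 5.** *Let $A\subseteq\mathcal X$ and $B\subseteq\mathcal Y$.*

*a) Assume that a term $T$ with $|T|\le L$ is contained in every $x\in A$ and has a non-tight edge under every $y\in B$. Then $|\Lambda(F_{A,B})|\le2^{-L}\mu(A)+3\varepsilon$.*

*b) If $A$ is dense, then $\Lambda(F_{A,B})\ge\mu(A)\mu(B)/2-2\varepsilon$.*

*c) If the chain arises from the full chain by removing at most $L$ edges, then $\Lambda(F_{A,B})\ge-2^{1-L}$.*

*Proof.* a) Let $I(z)$ indicate that some slot of $T$ has a non-tight state, and take $G$ from Lemma 4(a). The function $F_{A,B}$ vanishes where $I=0$, so $\|F_{A,B}-IG\|_\infty\le\varepsilon$. Split $IG$ according to the first non-tight slot of $T$ and its state. This gives at most $2L$ functions of the form required in Lemma 2(b), each bounded by $\mu(A)+\varepsilon$. Hence $|\Lambda(IG)|\le2^{-L}(\mu(A)+\varepsilon)$, and Lemma 2(a) yields the claim.

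b) This follows from Lemma 2(a) and Lemma 4(b).

c) As long as the rest of $A$ has measure at least $\kappa^{-L}$, choose a core $T$ of it and split off the set $A_T$ of its members that contain $T$. No term is chosen twice. The final rest contributes at least $-2\kappa^{-L}$ to $\Lambda(F_{A,B})$.

Fix a piece $A_T$. By (a), the colorings in $B$ under which $T$ is not tight contribute at least $-2^{-L}\mu(A_T)-3\varepsilon$. Split the other colorings according to their restriction $\chi$ to the nodes of $T$. By (1), each class contributes $\theta\Lambda(1_\rho F')$, where $F'$ belongs to a rectangle of the smaller chain whose first side is dense. Let $G$ approximate $F'$ as in Lemma 4(a). By (b), $\Lambda'(G)\ge-4\varepsilon$. With Lemma 2(c), we get
$$\Lambda(1_\rho F')\ge\Lambda(1_\rho)\Lambda'(G)-2\varepsilon\ge-10\varepsilon .$$
Altogether, $\Lambda(F_{A,B})\ge-2\kappa^{-L}-2^{-L}-13M^{3L}\varepsilon\ge-2^{1-L}$. □

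We can now handle circuits of arbitrary depth. As in the approximation method [17] and in dag-like lifting [9], we discard a few rejected inputs and describe gates by short terms.

**Theorem 2.** *Consider a circuit whose inputs are the edges of the full chain, and which accepts every $x\in\mathcal X$ and rejects every $y\in\mathcal Y$. Assume that it has $S$ gates, inputs included, each of weight at most $W$, where $W\ge1$. Then $W\cdot S^{O(1)}\ge2^L$, with an absolute constant in the exponent.*

*Proof.* We have $S\ge M$. Let $w$ be the least integer with $\kappa^w>S$, so that $M^w=S^{O(1)}$. If $w>L$, then $S\ge\kappa^L\ge 2^L$. So assume $w\le L$, and set $\zeta:=S^{-1}M^{-4w}$.

Start with $\mathcal Y^*:=\mathcal Y$. For a gate $g$ and a pair $(T,\chi)$ with $|T|\le w$, consider the set
$$\{y\in\mathcal Y^*: y\text{ extends }\chi,\ g(y)=0\}.\tag{4}$$
As long as one of these sets is non-empty and has measure less than $\zeta$, delete it from $\mathcal Y^*$. Each triple $(g,T,\chi)$ is used at most once, so we delete measure at most $SM^{3w}\zeta=M^{-w}$.

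We say that a term $T$ *forces* $g$ if $|T|\le w$ and $g(y)=1$ for all $y\in\mathcal Y^*$ under which $T$ is tight. A term with at most $w$ edges is tight under at least a fraction $9^{-2w}>M^{-w}$ of $\mathcal Y$. Hence no term forces the output gate.

So every $x\in\mathcal X$ has a first gate $g$, in topological order, such that $g(x)=1$ and no term contained in $x$ forces $g$. This gate is not an input, because an edge forces its own input. Choose $g$ such that the set $A$ of matchings with first gate $g$ has measure at least $1/S>\kappa^{-w}$.

Let $T$ be a core of $A$. It lies in some member of $A$ and thus does not force $g$. Hence, for some $\chi$ that makes $T$ tight, the set (4) is non-empty. It then has measure at least $\zeta$. Remove $(T,\chi)$, and work in the smaller chain from now on. The members of $A$ that contain $T$ become a dense set $A'$ with $\mu(A')\ge1/S$. The set (4) becomes a set $B'$ with $\mu(B')\ge\zeta$. By Lemma 5(b),
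$$\Lambda(F_{A',B'})\ge\zeta/(2S)-2\varepsilon.\tag{5}$$

The gate $g$ is 1 on $A'$ and 0 on $B'$. Its rectangles from Definition 2 therefore induce at most $W$ rectangles $A_i\times B_i\subseteq A'\times B'$ with
$$F_{A',B'}=\sum_i\pm F_{A_i,B_i}.$$
By Lemma 5(c), a negative rectangle contributes at most $2^{1-L}$ to $\Lambda(F_{A',B'})$.

For a positive rectangle, some gate $h$ that feeds $g$ is 1 on $A_i$ and 0 on $B_i$. By the choice of $g$, every $x\in A_i$ contains a term $T_x$ that forces $h$. All members of $B_i$ come from $\mathcal Y^*$, so $T_x$ has a non-tight edge under each of them. This edge lies outside $T$. Partition $A_i$ according to $T_x\setminus T$, and apply Lemma 5(a) to each part. The rectangle contributes at most $2^{-L}+3M^{3w}\varepsilon\le2^{1-L}$.

Comparison with (5) gives $\zeta/(2S)\le W2^{1-L}+2\varepsilon\le4W2^{-L}$. Therefore $2^L\le8WS^2M^{4w}=W\cdot S^{O(1)}$. □

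It remains to write the chain as a constraint.

**Theorem 3.** *There is a constant $\delta>0$ such that the following holds for all sufficiently large $n$ and all integers $1\le C\le2^{n^\delta}$. There is a minimum weight all different constraint with $n$ variables, $n$ values and costs in $\{0,\dots,C\}$ such that, for every $K\ge1$, each decomposition with cost bound $K$ that detects inconsistency has size at least $(C/K)^\delta$.*

*Proof.* Every decomposition has size at least $n$, so we may assume $C\ge8$. Take the full chain with $M=\lfloor n^{1/3}\rfloor$ and $L=\lfloor\log_2C\rfloor-1$. For $\delta<\xi/12$, we have $2\le L\le M^{\xi/4}$. Add $2^L$ to the cost of every edge, and shift $\beta$ accordingly. All costs now lie in $\{0,\dots,C\}$.

Regard one side of the graph as variables and the other as values. To eliminate parallel edges, introduce for each edge $e=\{X,\alpha\}$ a new value $\alpha_e$ and a new variable $X_e$ with domain $\{\alpha_e,\alpha\}$ and zero costs. Instead of $\alpha$, let $X$ take $\alpha_e$ at the cost of $e$. Perfect matchings correspond to all different assignments of equal cost. Deleting $e$ corresponds to removing $\alpha_e$ from the domain of $X$. There are fewer than $n$ variables and equally many values. We pad the instance with variables that each have one private value of cost 0.

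Given a decomposition of size $s$, Lemma 1 provides a circuit that accepts $\mathcal X$ and rejects $\mathcal Y$. By Theorem 2, $s^{O(1)}K\ge2^L>C/4$. This proves the claim for sufficiently small $\delta$. □

To summarize, for integers $1\le K\le C\le2^{n^\delta}$ and $m=n$, the worst case size of a smallest decomposition is $(nC/K)^{\Theta(1)}$. This holds both for detecting inconsistency and for achieving arc-consistency.

## 5 Conclusions

We have shown that, for costs up to $2^{n^\delta}$, a decomposition of polynomial size can in the worst case reduce the costs of a minimum weight all different constraint by a polynomial factor and no more. In particular, polynomial decompositions with 0/1 costs exist for all instances exactly when $C$ is polynomially bounded, which is the similarity assumption of the scaling literature. Beyond that range, no small network of the kind considered here can replace an algorithm such as the one in [20].

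Our exponent $\delta$ is small, and we have not tried to optimize it. Two questions remain: 1. Is the linear dependence on $k$ in Theorem 1 necessary? 2. Does the lower bound persist if the network may also contain non-bipartite matching constraints, which can reason about parity?
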